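# The Limits of Sliced Score Estimation: Minimax Rates for Smooth Implicit Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced score matching can be used to estimate the score of an implicit distribution, that is, the law of a generator applied to random noise. However, its guarantees presuppose a well-behaved score, which a smooth generator need not provide. We determine how accurately the score can be learned from $N$ output samples when the generator maps $D+k$ Gaussian coordinates to $\mathbb R^D$, with $D$ and $k$ fixed. We assume bounded derivatives of every order and a general-position condition on the Jacobian. For $k\ge4$, every estimator has worst-case mean squared error at least of order $N^{-(k-3)/(k+1)}$, even for a one-hidden-layer tanh network with only $k+1$ unknown weights. Sliced score matching with one projection per sample, minimized over a suitable finite class, attains this rate up to a factor $N^\eta$ for any $\eta>0$. For $k\le3$, its population objective is unbounded below whenever the range of the generator has an edge, a condition that is stable under small uniform perturbations.

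## 1 INTRODUCTION

Song et al. (2019) introduced sliced score matching for two tasks: fitting unnormalized models, and estimating the score $\nabla\log q$ of an implicit distribution $q$. In the second task, samples are produced as $x=g(\epsilon)$, where $g$ is a neural network and $\epsilon$ is noise. Their justification assumes that the score is differentiable and square integrable. It leaves open when a network has such a score, and how much better another estimator could do.

Later work gives rates of score estimation by assuming a Lipschitz score (Wibisono et al., 2024), log-concavity (Lewis et al., 2025), or Gaussian noise added to the output (Yakovlev et al., 2025). None of these follows from smoothness of $g$. Where the Jacobian of $g$ loses rank, the density can be singular even if $g$ is analytic.

We study the problem with assumptions on the generator alone. The deciding quantity is the number $k$ of noise coordinates in excess of the output dimension $D$. For Gaussian noise, smooth generators in general position and $k\ge4$, the minimax mean squared error from $N$ output samples is
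$$N^{-\frac{k-3}{k+1}+o(1)},$$
provided the constants defining the class are large enough. The exponent is $1/5$ at $k=4$ and $1/2$ at $k=7$. It does not depend on $D$, although the constants do.

The lower bound holds for an explicit tanh network whose hidden layer is known. The upper bound is attained by the objective of Song et al. with a single projection. Thus more projections, exact Jacobian traces or a different estimation principle cannot improve the exponent. This optimality is statistical: we construct the class of candidate scores, but give no efficient way to search it.

The restriction $k\ge4$ is also sharp. For $k\le3$, every smooth generator whose range has an edge (Section 4.1) has infinite Fisher information. For $k=0$, the choice made in the implicit encoders of Song et al., a change of sign in the Jacobian determinant is enough.

## 2 BACKGROUND

We say that a distribution $q$ on $\mathbb R^D$ *has a score* if it has a density, also written $q$, with an integrable weak gradient. Its score is $s=\nabla q/q$. We write $\|f\|_q^2=\mathbb E_q|f|^2$. The Fisher information is $I(q)=\|s\|_q^2$, and we set $I(q)=\infty$ if there is no score.

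### 2.1 SLICED SCORE ESTIMATION

Let $x_1,\dots,x_N$ be i.i.d. from $q$, and let $v_1,\dots,v_N$ be independent and uniform on $\{\pm1\}^D$. Sliced score estimation with one projection minimizes
$$\hat J(h)=\frac1N\sum_{i=1}^N\ell_h(x_i,v_i),\qquad \ell_h(x,v)=v^\top\nabla h(x)\,v+\tfrac12\big(v^\top h(x)\big)^2,$$
over a class of vector fields $h$. The population objective is $J_q(h)=\mathbb E_q[\operatorname{div}h+\frac12|h|^2]$. If $I(q)<\infty$ and $h$ is smooth with $h$ and $\nabla h$ bounded, integration by parts gives
$$2J_q(h)=\|h-s\|_q^2-I(q).\tag{1}$$
We therefore measure error by $\|h-s\|_q^2$.

### 2.2 IMPLICIT DISTRIBUTIONS

Fix $D\ge1$ and $k\ge0$, and put
$$n=D+k,\qquad \kappa=\frac{k+1}2.$$
A *generator* is a $C^\infty$ map $g:\mathbb R^n\to\mathbb R^D$. Its implicit distribution $q$ is the law of $x=g(\epsilon)$ with $\epsilon\sim\mathcal N(0,I_n)$. Let $\sigma(\epsilon)$ be the smallest of the $D$ singular values of $\nabla g(\epsilon)$. Given constants $A=(A_r)$ and $B=(B_j)$, the class $\mathcal G(A,B)$ consists of the generators that satisfy two assumptions.

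**Assumption 1 (Smoothness).** $|g(0)|\le B_0$, and $\sup|\nabla^jg|\le B_j$ for every $j\ge1$.

**Assumption 2 (General position).** $\mathbb E[\sigma^{-r}]\le A_r$ for every $0<r<k+1$.

The number $k+1$ is the codimension of the rank-deficient $D\times n$ matrices. Assumption 2 therefore allows the critical points that a typical map has.

**Proposition 1.** *Let $\phi$ be a composition of layers $z\mapsto\tanh(W_lz+b_l)$ with input space $\mathbb R^n$, where every $W_l$ is injective. For Lebesgue-almost every matrix $W$ with $D$ rows, $g=W\phi$ belongs to some class $\mathcal G(A,B)$.*

The proof is in Appendix A.2.

## 3 A NETWORK WHOSE SCORE IS HARD TO ESTIMATE

Take $D=1$ for the moment. Near a nondegenerate minimum, $g$ is a constant plus a sum of $k+1$ squares. At distance $t$ from the end of the support, the density is then of order $t^{\kappa-1}$ and the score is of order $1/t$. For $\kappa>2$, moving the endpoint by $\delta$ costs a squared score error of at least order $\delta^{\kappa-2}$.

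The strip between the two endpoints has mass of order $\delta^\kappa$, so one hopes to hide a displacement $\delta\approx N^{-1/\kappa}$. A translation fails to do this, because the rest of the sample reveals it at scale $N^{-1/2}$. We instead use many minima, and move them so that their effects cancel away from the critical values.

Put $m=k+1$ and
$$\varphi(t)=\frac2{2+\sinh^2t}-\frac3{3+\sinh^2t}.$$
This even function has two wells. It is a linear combination of four tanh units, because
$$\tanh(t+c)-\tanh(t-c)=\frac{\sinh2c}{\cosh^2c+\sinh^2t}.$$
For $\theta\in\mathbb R^m$, define
$$g_\theta(\epsilon)=\Big(\sum_{i=1}^m\big[\varphi(\epsilon_i)+\theta_i\tanh\epsilon_i\big],\ \tanh\epsilon_{m+1},\ \dots,\ \tanh\epsilon_n\Big).\tag{2}$$
This network has one hidden layer of $5m+D-1$ units, and the $\theta_i$ are output weights. Write $q_\theta$ and $s_\theta$ for its law and score.

We compare $\theta=\delta a$ with $\theta=\delta b$, where
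$$a_i=\sin\frac{\pi i}m,\qquad b_i=\sin\frac{\pi(i-1/2)}m,\qquad 1\le i\le m.$$
For $l<m$, the function $\sin^{2l}u$ is a constant plus a combination of $\cos2ju$ with $1\le j<m$. Each of these cosines sums to zero over either grid. Together with the formula for a sum of sines, this gives
$$\sum_ia_i^{2l}=\sum_ib_i^{2l}\quad(1\le l<m),\qquad \|a\|_1=\cot\frac\pi{2m}<\csc\frac\pi{2m}=\|b\|_1.\tag{3}$$
The law $q_\theta$ is unchanged by signed permutations of $\theta$, so its smooth part depends on $\theta$, to high order, only through the power sums in (3). The end of its support depends to first order on $\|\theta\|_1$.

## 4 THEORETICAL ANALYSIS

We state the results with short sketches. Complete proofs are in the Appendix.

### 4.1 INTEGRABILITY OF THE SCORE

A generator *has an edge* if some open ball $O\subset\mathbb R^D$ has a nonempty bounded preimage and is not contained in the range. Every proper generator that is not surjective has an edge.

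**Theorem 1 (Integrability).**

*(a) If $k\ge2$ and $g\in\mathcal G(A,B)$, then $q$ has a score, and $\mathbb E_q|s|^r$ is bounded uniformly over the class for each $1\le r<\kappa$. In particular, $I(q)<\infty$ when $k\ge4$.*

*(b) If $g$ is any generator with an edge, then $q$ has no score in $L^r(q)$ for any $r>1$ with $r\ge\kappa$. In particular, $I(q)=\infty$ when $k\le3$.*

*(c) If $k=0$ and $\det\nabla g$ takes both signs, then $I(q)=\infty$.*

*(d) If $I(q)=\infty$, then $J_q$ is unbounded below on smooth, compactly supported vector fields.*

*Sketch of proof.* Part (a) is the usual Malliavin integration by parts, whose weight has size $\sigma^{-2}$. For (b), a smooth function grows at most quadratically near a minimum. This puts more mass near the edge than Hardy's inequality permits. For (c), the density must blow up along a set that separates the noise space. See Appendix A.3. ∎

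**Remark 1.** Having an edge is stable under small uniform perturbations, and the network (2) with $\theta=0$ has one (Appendix A.3). For $k\le3$, infinite Fisher information therefore occurs on a nonempty open set of output layers.

**Remark 2.** For a fixed image, the MNIST implicit encoder of Song et al. is a tanh network with $k=0$. With Gaussian noise, their square-integrability assumption can hold only if its Jacobian determinant never changes sign. This does not contradict their experiments, in which a restricted score network is trained for finitely many steps.

### 4.2 LOWER BOUND

**Theorem 2 (Lower bound).** *Let $k\ge4$ and $D\ge1$. There are $\theta_0,c>0$ such that the networks (2) with $|\theta|\le\theta_0$ lie in a single class $\mathcal G(A^*,B^*)$ and the following holds. For every $N\ge1$ and every possibly randomized estimator $\hat h$ based on $N$ i.i.d. outputs,*
$$\sup_{|\theta|\le\theta_0}\mathbb E\,\|\hat h-s_\theta\|_{q_\theta}^2\ \ge\ c\,N^{-\frac{k-3}{k+1}}.$$

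*Sketch of proof.* The equal power sums in (3) put $q_{\delta a}$ and $q_{\delta b}$ within total variation distance $O(\delta^\kappa)$. The unequal $\ell_1$ norms separate their scores by order $\delta^{\kappa-2}$ in squared error. We take $\delta$ of order $N^{-1/\kappa}$. See Appendix A.4. ∎

**Remark 3.** The bound covers every method that sees only outputs, including denoising score matching and the kernel estimators of Li and Turner (2018) and Shi et al. (2018). It does not cover methods that also use the noise or the unknown weights. It concerns the whole score, and a single functional such as an entropy gradient may be easier to estimate.

### 4.3 OPTIMALITY OF SLICED SCORE MATCHING

**Theorem 3 (Upper bound).** *Fix $k\ge4$, $D\ge1$, a nonempty class $\mathcal G(A,B)$ and $\eta\in(0,1)$. There are a constant $C$ and finite sets $\mathcal H_N$ of smooth vector fields, chosen without seeing the data, such that any minimizer $\hat h$ of $\hat J$ over $\mathcal H_N$ satisfies*
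$$\sup_{g\in\mathcal G(A,B)}\mathbb E\,\|\hat h-s\|_q^2\ \le\ C\,N^{-\frac{k-3}{k+1}+\eta}.$$

*Sketch of proof.* We discard the noise values with $\sigma^2\lesssim\delta$ and cut off the score of the remaining measure. This gives a field that is smooth at a scale close to $\delta$, with squared error about $\delta^{\kappa-2}$. A net of generators gives a class of such fields with small entropy. An interpolation inequality then bounds the stochastic error by about $1/(N\delta^2)$. See Appendix A.5. ∎

Theorems 2 and 3 show that the minimax risk over $\mathcal G(A,B)$ is $N^{-(k-3)/(k+1)+o(1)}$ whenever $k\ge4$, $A\ge A^*$ and $B\ge B^*$ entrywise.

## 5 RELATED WORK

### 5.1 RATES FOR SCORE ESTIMATION

The unsliced objective is due to Cox (1985) and Hyvärinen (2005). Three recent lines of work are closest to ours.

**Regular scores.** Wibisono et al. (2024) obtain the minimax rate $N^{-2/(D+4)}$, up to logarithms, for sub-Gaussian distributions with Lipschitz scores. Such scores have moments of every order. By Theorem 1(b), this excludes every generator with an edge.

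**Generators with output noise.** Yakovlev et al. (2025) analyze score matching for a $\beta$-Hölder generator on a $d$-dimensional cube, followed by Gaussian noise whose level is bounded below. They obtain the rate $N^{-2\beta/(2\beta+d)+o(1)}$ with neural score models. Their exponent tends to one as $\beta$ grows, and their bound diverges as the noise vanishes. Theorem 2 shows that without output noise, neither analyticity nor a finite number of parameters brings the exponent to one.

**Log-concave densities.** Lewis et al. (2025) determine minimax rates for univariate log-concave classes with controlled tails. They identify the exponent $(\kappa-2)/\kappa$ for densities vanishing like $t^{\kappa-1}$. This is our exponent at $\kappa=(k+1)/2$, although their rate over these classes is never faster than $N^{-1/3}$. Their lower bound perturbs the density within a nonparametric class, so it does not apply to a fixed network. We show that $k+1$ weights already produce the full difficulty. We also show that, in any dimension, no singularity allowed by Assumption 2 produces more.

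### 5.2 TECHNIQUES

The proof of Theorem 1(a) is standard Malliavin calculus. Nourdin and Nualart (2016) use the same representation to control Fisher information on Wiener chaos through negative moments of order above four. Localized integration by parts appears, for example, in Bally and Caramellino (2014).

Matching moments is a familiar source of lower bounds for mixtures (Heinrich and Kahn, 2018), as is matching group invariants in orbit recovery (Bandeira et al., 2023). Yakovlev et al. (2025) control the variance of the score matching loss by a weighted Gagliardo–Nirenberg inequality. Lemma 5 plays that role here, and needs only a finite moment of the score.

## 6 CONCLUSION

For smooth Gaussian-noise generators in general position, the excess noise dimension determines the worst-case difficulty of score estimation from outputs. Four extra coordinates guarantee finite Fisher information, and fewer do not. From four onward the minimax exponent is $(k-3)/(k+1)$, and sliced score matching with one projection over a suitable finite class comes arbitrarily close to it. It remains open to remove the factor $N^\eta$, to treat finitely smooth generators, and to reach the rate with an efficiently trained score network.

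## A PROOFS

### A.1 NOTATIONS

Let $\gamma$ be the standard Gaussian density on $\mathbb R^n$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$.

Constants $c,C$ may depend on $D,k,A,B,\eta$ and on their subscripts. They do not depend on $N$, on $\delta$, or on the member of $\mathcal G=\mathcal G(A,B)$. The scale $\delta>0$ is always sufficiently small. We write $X\lessapprox Y$ if, for every $\nu>0$, we have $X\le C_\nu\delta^{-\nu}Y$.

### A.2 BASIC PROPERTIES

*Proof of Proposition 1.* Assumption 1 holds because all derivatives of tanh are bounded.

Every preactivation is $O(1+|\epsilon|)$, each $W_l$ is injective, and $\tanh'(t)\ge e^{-2|t|}$. The $n$-th singular value of $\nabla\phi(\epsilon)$ is therefore at least $ce^{-C|\epsilon|}$, with constants depending on $\phi$. Write $\nabla\phi(\epsilon)=UP$, where $U$ has $n$ orthonormal columns and $P$ is square.

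Let $W$ have i.i.d. standard normal entries. Then $Y=WU$ is a standard Gaussian $D\times n$ matrix, and
$$\sigma^{-2}\le Ce^{C|\epsilon|}\operatorname{tr}(YY^\top)^{-1}=Ce^{C|\epsilon|}\sum_{i=1}^Dd_i^{-2}.$$
Here $d_i$ is the distance from row $i$ of $Y$ to the span of the other rows. Each $d_i^2$ is chi-squared with $k+1$ degrees of freedom, so $\mathbb E d_i^{-r}<\infty$ for $r<k+1$. By Fubini's theorem, $\mathbb E_\epsilon\sigma^{-r}<\infty$ for almost every $W$. Apply this along a sequence $r\uparrow k+1$. ∎

**Integration by parts.** Let $g\in\mathcal G$. On $\{\sigma>0\}$, let $V_1,\dots,V_D$ be the columns of $\Pi(\nabla g)$, where $\Pi(M)=M^\top(MM^\top)^{-1}$.

If $M=PU$ with $P=(MM^\top)^{1/2}$ and $UU^\top=I$, then $\Pi(M+E)=\Pi(U+P^{-1}E)P^{-1}$. The matrices $U$ form a compact set near which $\Pi$ is smooth. So the $j$-th derivative of $\Pi$ at $\nabla g$ is at most $C_j\sigma^{-1-j}$. Since $\sigma\le B_1$, the chain rule gives
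$$|\partial^\alpha V_i|\le C_\alpha\sigma^{-1-|\alpha|}.\tag{4}$$

The map $g$ is a submersion almost everywhere, so $q$ has a density. For an integrable weight $w(\epsilon)$, the image of the measure $w\gamma$ has density $q[w]=q\cdot\mathbb E[w\mid x]$. Define
$$T_iw=\gamma^{-1}\operatorname{div}(\gamma wV_i),\qquad T=(T_1,\dots,T_D).$$
We have $V_i\cdot\nabla(f\circ g)=(\partial_if)\circ g$. For smooth $w$ with compact support in $\{\sigma>0\}$, integration by parts therefore gives, in the weak sense,
$$\partial_iq[w]=q[T_iw].\tag{5}$$

**Localization.** Put $R=\log(1/\delta)$ and
$$w=\chi\Big(\delta\sum_i|V_i|^2\Big)\chi\big(|\epsilon|^2/R^2\big),\qquad Z=(1+|\epsilon|)\sigma^{-2},\qquad \mathcal E=\{\sigma^2\le D\delta\}\cup\{|\epsilon|\ge R\},$$
with $w=0$ where $\sigma=0$. Note that $\sigma^{-2}\le\sum_i|V_i|^2\le D\sigma^{-2}$. Hence $w$ is smooth, equals $1$ outside $\mathcal E$, and is supported where $\sigma^2\ge\delta/3$ and $|\epsilon|\le\sqrt3R$.

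By (4), $|\partial^\beta w|\le C_\beta\sigma^{-|\beta|}$. Let $T^\alpha$ denote a product of the $T_i$ in a fixed order. Induction on $|\alpha|$ gives $|\partial^\beta T^\alpha w|\le C_{\alpha,\beta}Z^{|\alpha|}\sigma^{-|\beta|}$. Also $|T1|\le CZ$. In particular,
$$|T^\alpha w|\le C_\alpha(R/\delta)^{|\alpha|},\qquad |Tw-T1|\le CZ\,\mathbf 1_{\mathcal E}.\tag{6}$$
Assumption 2, with the inequalities of Hölder and Markov and the Gaussian tail bound, gives
$$\mathbb EZ^r\le C_r\quad(0<r<\kappa),\qquad \mathbb P(\mathcal E)\lessapprox\delta^\kappa.\tag{7}$$

### A.3 INTEGRABILITY OF THE SCORE

*Proof of Theorem 1.*

**(a)** Here $\kappa>1$. By (6) and (7), $w\to1$ and $Tw\to T1$ in $L^1(\gamma)$ as $\delta\to0$. Passing to the limit in (5) gives $\nabla q=q[T1]$, that is,
$$s=\mathbb E[T1\mid x].\tag{8}$$
Jensen's inequality and (7) bound $\mathbb E|s|^r$ for $1\le r<\kappa$.

**(b)** Let $S$ be the range of $g$ and $O$ the ball in the definition of an edge. As $g^{-1}(O)$ is bounded, $S\cap O$ is relatively closed in $O$. Hence $O\setminus S$ contains an open ball $O'$.

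Suppose that $q$ has a score in $L^r(q)$. Since $O$ has positive probability, $S\cap O$ has positive Lebesgue measure. Rotate coordinates so that the first axis points from the center of $O'$ towards a density point of $S\cap O$. Write $x=(t,y)$ and $g=(g_1,\bar g)$, and let $t_0$ be the first coordinate of that center. When $D=1$, the variable $y$ is absent.

For a set of $y$ of positive measure, $(t_0,y)\in O'$ and the ray $\{(t,y):t>t_0\}$ meets $S\cap O$. By relative closedness it has a first point $(t_y,y)$ in $S$.

By Sard's theorem, almost every such $y$ is a regular value of $\bar g$. Then $F_y=\bar g^{-1}(y)$ is a manifold of dimension $k+1$. By the coarea formula, for almost every $y$ the measure $q(t,y)\,dt$ dominates the image under $g_1$ of a measure with positive continuous density on $F_y$.

A point of $F_y$ with $g_1=t_y$ is a local minimum of $g_1$ on $F_y$, because $g_1$ takes no value in $(t_0,t_y)$ there. In local coordinates $z\in\mathbb R^{k+1}$ centered at this point, $0\le g_1-t_y\le C_y|z|^2$. Since $2r\ge k+1$,
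$$\int_{t_y}^\infty\frac{q(t,y)}{(t-t_y)^r}\,dt\ \ge\ c_y\int_{|z|<c_y}|z|^{-2r}\,dz=\infty.\tag{9}$$

On the other hand, for almost every such $y$, the function $q(\cdot,y)$ is absolutely continuous and vanishes on $(t_0,t_y]$. It also satisfies $\int|s(t,y)|^rq(t,y)\,dt<\infty$. Thus $f(t)=q(t_y+t,y)^{1/r}$ is locally absolutely continuous, with $f(0)=0$ and $f'\in L^r$. For $r>1$, Hardy's inequality states that
$$\int_0^\infty|f(t)/t|^r\,dt\le\Big(\frac r{r-1}\Big)^r\int_0^\infty|f'|^r\,dt.$$
This contradicts (9).

**(c)** Suppose that $I(q)<\infty$. On $U=\{\det\nabla g>0\}$, the map $g$ is a local diffeomorphism. Hence $u=\log q\circ g$ satisfies
$$u\ge\log\gamma-\log\det\nabla g\quad\text{almost everywhere on }U.$$
It is weakly differentiable on $U$ with $\nabla u=\nabla g^\top(s\circ g)$, and this gradient is square integrable on every bounded subset of $U$.

Take two balls of equal radius on which the determinant is positive and negative, respectively. Join corresponding points by parallel segments. On almost every segment, $u$ is locally absolutely continuous with square-integrable derivative on the maximal initial piece inside $U$. It is therefore bounded on that piece. But the displayed lower bound tends to infinity at the end of the piece, a contradiction.

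**(d)** Suppose that $J_q\ge-K/2$ on smooth, compactly supported fields. Optimizing over multiples of $h$ gives $|\mathbb E_q\operatorname{div}h|\le\sqrt K\|h\|_q$. By the Riesz representation theorem, the distributional gradient of $q$ equals $sq$ for some $s\in L^2(q)$. A finite measure whose gradient is a finite measure has a density. So $q$ has the score $s$, and $I(q)<\infty$. ∎

*Justification of Remark 1.* Take a smaller ball concentric with $O$ that contains a point of $S$ and a point of $O'$. It witnesses an edge for every generator uniformly close enough to $g$. For the network (2) with $\theta=0$, a small ball around $(m\min\varphi,0,\dots,0)$ witnesses an edge, because $\min\varphi<0=\varphi(\pm\infty)$. Its hidden units are bounded, so small changes of the output layer are uniformly small.

### A.4 LOWER BOUND

Put $y_i=\tanh\epsilon_i$ for $i\le m$. The density $\mu$ of $y$ is invariant under signed permutations and positive inside $Q=[-1,1]^m$. It vanishes to infinite order on the boundary, since each derivative is $O(e^{C|\epsilon|-|\epsilon|^2/2})$ in terms of the first $m$ noise coordinates. The first output of $g_\theta$ is
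$$G_\theta(y)=\sum_{i=1}^m\Phi(y_i)+\theta\cdot y,\qquad \Phi(t)=-\frac{t^2(1-t^2)}{(2-t^2)(3-2t^2)}.$$
Let $\rho_\theta$ be its density. The other outputs are independent of it, and their law does not depend on $\theta$.

The function $\Phi$ is even and smooth on a neighborhood of $[-1,1]$, with
$$\Phi'(t)=-\frac{2t(5t^4-12t^2+6)}{(2-t^2)^2(3-2t^2)^2}.$$
The zeros of $\Phi'$ in $[-1,1]$ are $0$ and $\pm y_*$, where $y_*^2=(6-\sqrt6)/5$. All three are simple, and $\pm y_*$ are the global minimizers on $[-1,1]$. For small $\theta_0$ it follows that
$$\operatorname{vol}\{y\in Q:|\nabla G_\theta(y)|\le t\}\le Ct^m\qquad(t>0,\ |\theta|\le\theta_0).\tag{10}$$

The rows of $\nabla g_\theta$ are orthogonal, so $\sigma\ge e^{-2|\epsilon|}\min(1,|\nabla G_\theta(y)|)$. With (10) and Hölder's inequality, this proves Assumption 2 uniformly for $|\theta|\le\theta_0$. Assumption 1 is immediate. This defines $A^*$ and $B^*$.

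**Lemma 1 (Closeness of the laws).** $\operatorname{TV}(q_{\delta a},q_{\delta b})\le C\delta^\kappa$.

*Proof.* It suffices to compare the expectations of $f(G_\theta)$ for smooth, compactly supported $f$ with $|f|\le1$. Put
$$\tau_j=2^j\sqrt\delta,\qquad \chi_j=\chi\big(|\nabla G_0|^2/\tau_j^2\big),\qquad w_0=\chi_0,\qquad w_j=\chi_j-\chi_{j-1}\quad(j\ge1).$$
The $w_j$ sum to one on $Q$, and vanish there unless $\tau_j\le C$. They are invariant under signed permutations and satisfy $|\partial^\alpha w_j|\le C_\alpha\tau_j^{-|\alpha|}$. By (10), the support of $w_j$ in $Q$ has volume at most $C\tau_j^m$. Define
$$F_j(\theta)=\int f(G_\theta)\,w_j\,\mu\,dy.$$
Then $|F_0|\le C\delta^{m/2}$.

Let $j\ge1$ and $|\theta|\le\sqrt m\,\delta$. On the support of $w_j$ we have $|\nabla G_0|\ge\tau_j/\sqrt2$, and hence $|\nabla G_\theta|\ge\tau_j/2$. There the field $U=\nabla G_\theta/|\nabla G_\theta|^2$ satisfies $|\partial^\alpha U|\le C_\alpha\tau_j^{-1-|\alpha|}$. For $|\alpha|=m$,
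$$\partial_\theta^\alpha F_j(\theta)=\int f^{(m)}(G_\theta)\,y^\alpha w_j\,\mu\,dy.$$
Integrate by parts $m$ times, using $f^{(l+1)}(G_\theta)=U\cdot\nabla[f^{(l)}(G_\theta)]$. There are no boundary terms, and each step costs a factor $C\tau_j^{-2}$. Therefore
$$|\partial_\theta^\alpha F_j(\theta)|\le C\tau_j^{-2m}\tau_j^m=C\tau_j^{-m}.$$

The function $F_j$ is invariant under signed permutations of $\theta$. Its Taylor polynomial of degree $m-1$ at zero is thus a symmetric polynomial in $\theta_1^2,\dots,\theta_m^2$. By Newton's identities, it is a polynomial in the sums $\sum_i\theta_i^{2l}$ with $2l<m$. By (3), it takes the same value at $\delta a$ and $\delta b$. Only the remainders differ, so
$$|F_j(\delta a)-F_j(\delta b)|\le C\delta^m\tau_j^{-m}=C2^{-jm}\delta^{m/2}.$$
Sum over $j$ and recall that $\kappa=m/2$. ∎

**Lemma 2 (Separation of the scores).**
$$\int|s_{\delta a}-s_{\delta b}|^2\min(q_{\delta a},q_{\delta b})\,dx\ \ge\ c\,\delta^{\kappa-2}.$$

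*Proof.* The global minimizers of $G_0$ on $Q$ are the $2^m$ interior points $y_*e$ with $e\in\{\pm1\}^m$. All are nondegenerate. By the Morse lemma with parameters, near each of them there are coordinates $z$, depending smoothly on small $\theta$, in which
$$G_\theta=t_e(\theta)+|z|^2,\qquad t_e(\theta)=m\Phi(y_*)+y_*\,e\cdot\theta+O(|\theta|^2).$$
In these coordinates the density is bounded above and below by positive constants. Outside these neighborhoods, $G_\theta$ exceeds its minimum by a fixed amount. The minimum is
$$t(\theta)=\min_et_e(\theta)=m\Phi(y_*)-y_*\|\theta\|_1+O(|\theta|^2).$$
Polar coordinates show that, near $t(\theta)$, the density $\rho_\theta(t)$ is comparable to $\sum_e(t-t_e(\theta))_+^{\kappa-1}$. This sum is comparable to its largest term. Hence there is $K\ge1$ such that, for all small $\theta$ and $u>0$,
$$K^{-1}u^{\kappa-1}\le\rho_\theta(t(\theta)+u)\le Ku^{\kappa-1}.\tag{11}$$

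By (3), $d=t(\delta a)-t(\delta b)$ lies between $c\delta$ and $C\delta$. Let $\Lambda(u)$ be the value of $\log(\rho_{\delta a}/\rho_{\delta b})$ at $t(\delta a)+u$. For $0<u\le d$, (11) gives
$$\Big|\Lambda(u)-(\kappa-1)\log\frac u{u+d}\Big|\le2\log K.$$
We can therefore fix $\omega\in(0,1)$, independent of $\delta$, with $\Lambda(d)-\Lambda(\omega d)\ge1$.

Both densities are absolutely continuous by Theorem 1(a), and both are at least $cd^{\kappa-1}$ for $u\in[\omega d,d]$. By the Cauchy–Schwarz inequality, $\int_{\omega d}^d(\Lambda')^2\,du\ge1/d$. Since $\Lambda'$ is the first coordinate of $s_{\delta a}-s_{\delta b}$, the lemma follows. ∎

*Proof of Theorem 2.* By Lemma 2, every vector field $h$ satisfies
$$\|h-s_{\delta a}\|^2_{q_{\delta a}}+\|h-s_{\delta b}\|^2_{q_{\delta b}}\ge c\,\delta^{\kappa-2}.$$
Take $\delta=c_0N^{-1/\kappa}$ with $c_0$ small. By Lemma 1, the two laws of the sample are within total variation distance $1/2$. Their common part thus has mass at least $1/2$. Integrate the last display, with $h=\hat h$, over that common part and over the randomness of the estimator. One of the two risks is then at least $c\delta^{\kappa-2}$. Finally, $(\kappa-2)/\kappa=(k-3)/(k+1)$. ∎

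### A.5 OPTIMALITY OF SLICED SCORE MATCHING

Now $\kappa>2$. For bounded $N$ we may take $\mathcal H_N=\{0\}$, so assume that $N$ is large. Set
$$\delta=N^{-1/\kappa},\qquad \lambda=\delta^{1+\eta},\qquad \Delta=\delta^\kappa\lambda^{-2}=\frac1{N\lambda^2}.$$

**Lemma 3 (Smooth approximation).** *For each $g\in\mathcal G$ there is a smooth, compactly supported field $h_g$ such that $\|h_g-s\|_q^2\lessapprox\Delta$ and*
$$\sup|\partial^\alpha h_g|\le C_\alpha\lambda^{-1-|\alpha|}\quad\text{for all }\alpha.\tag{12}$$

*Proof.* **Step 1: the construction.** Let $u=q[w]$, with the localizing weight $w$ of Appendix A.2. By (5) and (6),
$$|\partial^\alpha u|\le C_\alpha(R/\delta)^{|\alpha|}q\quad\text{almost everywhere}.\tag{13}$$
So $u$ has compact support and integrable derivatives of every order. It has a smooth version, for which
$$\sup|\partial^\alpha u|\le\|\partial_1\cdots\partial_D\partial^\alpha u\|_{L^1}\le C_\alpha(R/\delta)^{|\alpha|+D}.$$
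Fix an integer $L>(D+\kappa)/\eta$. Then
$$\lambda^{|\alpha|}\sup|\partial^\alpha u|\le C_\alpha\delta^\kappa\qquad(|\alpha|>L).\tag{14}$$
On $\{u>0\}$ define
$$\Xi=\Big(\frac{\delta^\kappa}u\Big)^2+\sum_{1\le|\alpha|\le L}\Big(\frac{\lambda^{|\alpha|}\partial^\alpha u}u\Big)^2,\qquad h_g=\chi(\Xi)\frac{\nabla u}u,$$
and put $h_g=0$ elsewhere. This field vanishes where $u<\delta^\kappa/\sqrt3$, so it is smooth.

**Step 2: the derivatives.** On $\{\Xi\le3\}$, the ratios $\delta^\kappa/u$ and $\lambda^{|\alpha|}\partial^\alpha u/u$ are bounded. For $|\alpha|\le L$ this follows from the definition of $\Xi$, and for $|\alpha|>L$ it follows from (14). The field $\lambda h_g$ is a fixed smooth function of finitely many of these ratios. The operator $\lambda\partial_i$ sends each ratio to a fixed quadratic polynomial in the ratios. Induction gives (12).

**Step 3: the error.** Let $\bar w=\mathbb E[w\mid x]=u/q$ and $\Omega=\{\bar w\ge1/2,\ q\ge2\delta^\kappa\}$. By Markov's inequality, $\mathbb P(\bar w<1/2)\le2\mathbb P(\mathcal E)$. Since $|x|\le B_0+B_1|\epsilon|$,
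$$\mathbb P\big(q(x)<2\delta^\kappa\big)\le\mathbb P(|\epsilon|>R)+CR^D\delta^\kappa.$$
Thus $\mathbb P(\Omega^c)\lessapprox\delta^\kappa$. Apply Hölder's inequality with exponent $r/2$, using (7) and Theorem 1(a), and let $r\uparrow\kappa$. This yields
$$\mathbb E\big[(\mathbf 1_{\mathcal E}+\mathbf 1_{\Omega^c})(Z^2+|s|^2)\big]\lessapprox\delta^{\kappa-2}\le\Delta.\tag{15}$$
Together with $|h_g|\le C/\lambda$, this gives $\mathbb E[\mathbf 1_{\Omega^c}|h_g-s|^2]\lessapprox\Delta$.

Almost everywhere on $\Omega$, (13) gives $\Xi\le1+CR^2\delta^{2\eta}\le2$. There $h_g=\nabla u/u$, and by (5) and (8),
$$\bar w\,(h_g-s)=\mathbb E[Tw-T1\mid x]+(1-\bar w)s.$$
By Jensen's inequality, (6) and (15),
$$\mathbb E\big[\mathbf 1_\Omega|h_g-s|^2\big]\le8\,\mathbb E|Tw-T1|^2+8\,\mathbb E\big[(1-w)|s|^2\big]\lessapprox\Delta.\qquad∎$$

**Lemma 4 (A small class).** *There is a finite set $\mathcal H_N$ of fields satisfying (12) such that $\log|\mathcal H_N|\lessapprox1$ and, for every $g\in\mathcal G$, $\min_{h\in\mathcal H_N}\|h-s\|_q^2\lessapprox\Delta$.*

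*Proof.* Put $\zeta=\delta^\kappa\lambda$. Let $\mathcal G_0$ be a maximal $\zeta$-separated subset of $\mathcal G$ in the supremum distance on $\{|\epsilon|\le R\}$, and let $\mathcal H_N=\{h_{g'}:g'\in\mathcal G_0\}$.

For any $j\ge1$, a member of $\mathcal G$ is determined on this ball, to within $\zeta/3$, by its Taylor coefficients of order less than $j$ at $C_jR^n\zeta^{-n/j}$ grid points, rounded to precision $c_j\zeta$. Hence
$$\log|\mathcal G_0|\le C_jR^n\zeta^{-n/j}\log(R/\zeta).$$
Since $j$ is arbitrary, $\log|\mathcal H_N|\lessapprox1$.

Given $g$, choose $g'\in\mathcal G_0$ within distance $\zeta$, with law $q'$ and score $s'$. If $h$ satisfies (12), then $\operatorname{div}h+\frac12|h|^2$ is bounded by $C\lambda^{-2}$ and has Lipschitz constant $C\lambda^{-3}$. Feeding the same noise to both generators gives
$$|J_q(h)-J_{q'}(h)|\le C\lambda^{-3}\zeta+C\lambda^{-2}\,\mathbb P(|\epsilon|>R)\le C\Delta.$$
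Using (1) first for $q$ and then for $q'$,
$$\|h_{g'}-s\|_q^2-\|h_g-s\|_q^2\le2J_{q'}(h_{g'})-2J_{q'}(h_g)+C\Delta\le\|h_{g'}-s'\|_{q'}^2+C\Delta.$$
Lemma 3, applied to $g$ and $g'$, completes the proof. ∎

**Lemma 5 (Interpolation).** *For $g\in\mathcal G$ and $h,h'\in\mathcal H_N$,*
$$\|\nabla(h-h')\|_q^2\lessapprox\lambda^{-2}\big(\|h-h'\|_q^2+\Delta\big).$$

*Proof.* Let $f$ be a coordinate of $h-h'$, and put $\xi_j=\lambda^{j+1}\max_{|\alpha|=j}\|\partial^\alpha f\|_q$. By (12), $\xi_j\le C_j$. If $F$ is a derivative of $f$ of order $j-1$, integration by parts gives
$$\mathbb E_q(\partial_iF)^2=-\mathbb E_q[F\,\partial_i^2F]-\mathbb E_q[F\,\partial_iF\,s_i].$$
Split the last expectation according to whether $\lambda|s|\le1$. With $r=\kappa/(1+\eta)\in(1,\kappa)$, Theorem 1(a) gives
$$\mathbb E_q\big[\lambda|s|\,\mathbf 1_{\lambda|s|>1}\big]\le\lambda^r\,\mathbb E_q|s|^r\le C\delta^\kappa.$$
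Use (12) on the event $\lambda|s|>1$ and the Cauchy–Schwarz inequality on the other terms. For $j\ge1$ this gives
$$\xi_j^2\le\xi_{j-1}\xi_{j+1}+\xi_{j-1}\xi_j+C_j\delta^\kappa.$$

The nondecreasing sequence $\bar\xi_j=\max(\delta^{\kappa/2},\xi_0,\dots,\xi_j)$ therefore satisfies $\bar\xi_j^2\le C_j\bar\xi_{j-1}\bar\xi_{j+1}$. Iterating gives $\bar\xi_1/\bar\xi_0\le C_j\bar\xi_{j+1}/\bar\xi_j$ for all $j\ge0$. Multiplying over $0\le j<l$,
$$(\bar\xi_1/\bar\xi_0)^l\le C_l\,\bar\xi_l/\bar\xi_0\le C_l\,\delta^{-\kappa/2}.$$
Since $l$ is arbitrary, $\bar\xi_1\lessapprox\bar\xi_0$. Hence $\lambda^4\|\nabla f\|_q^2\lessapprox\lambda^2\|f\|_q^2+\delta^\kappa$. Sum over the coordinates. ∎

*Proof of Theorem 3.* Fix $g\in\mathcal G$ and write $e_h=\|h-s\|_q^2$. By Lemma 4, some $h_0\in\mathcal H_N$ has $e_{h_0}\lessapprox\Delta$. For $h\in\mathcal H_N$, put $Y_h=\ell_h-\ell_{h_0}$. By (12),
$$|Y_h|\le C\big(|\nabla(h-h_0)|+\lambda^{-1}|h-h_0|\big)\le C\lambda^{-2}.$$
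Lemma 5 then gives $\mathbb EY_h^2\lessapprox\lambda^{-2}(e_h+\Delta)$.

By Bernstein's inequality, with probability at least $1-2e^{-t}$, the sample mean of $Y_h$ differs from its expectation by at most
$$\sqrt{2t\,\mathbb EY_h^2/N}+2t\sup|Y_h|/N.$$
Take $t=\log(2N|\mathcal H_N|)\lessapprox1$ and a union bound. With probability at least $1-1/N$, every $h\in\mathcal H_N$ satisfies
$$\big|\hat J(h)-\hat J(h_0)-J_q(h)+J_q(h_0)\big|\lessapprox\sqrt{\Delta\,e_h}+\Delta.$$
We have $\hat J(\hat h)\le\hat J(h_0)$. On this event, (1) therefore gives $e_{\hat h}\lessapprox\sqrt{\Delta\,e_{\hat h}}+\Delta$, and so $e_{\hat h}\lessapprox\Delta$.

On the complementary event, $e_{\hat h}\le C\lambda^{-2}$, which contributes at most $C\Delta$ to the expectation. Thus, uniformly over $\mathcal G$,
$$\mathbb E\,e_{\hat h}\lessapprox\Delta=N^{-\frac{k-3}{k+1}+\frac{2\eta}\kappa}.$$
Since $2\eta/\kappa<\eta$, the theorem follows. ∎
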